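# Counting the changepoints that a penalty search finds in drifting data

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple changes in mean and variance are often estimated by minimising a Gaussian cost plus a penalty $\beta$ for each segment. This is known to over-fit when the mean drifts between changes, and one response is to inspect the optimal segmentations for a whole range of penalties. We ask what such a search returns. If the mean follows a random walk, the answer involves no parameter of the model: $n$ observations are split into $(1+o(1))\,n/\beta$ segments, so the average segment length equals the penalty. This holds simultaneously for all diverging penalties that are large compared with the ratio of noise variance to drift variance, and small compared with the average spacing of the true changes. At any noise level, a similar formula holds with $n$ multiplied by the average share of the fitted variance that is not noise. The constant is a scaling exponent. It becomes $2H$ for fractional Brownian drift, $2/\alpha$ for an $\alpha$-stable walk, and the number of common trends for a cointegrated Gaussian series.

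## 1 Introduction

Long, finely sampled records seldom stay level between one abrupt change and the next. Well-log measurements, for example, fluctuate within a single rock stratum (Romano et al., 2022). Such data are nevertheless routinely analysed with piecewise constant models, which can be fitted quickly and exactly.

Consider data $y_1,\ldots,y_n$. A segmentation with $m$ changepoints is a sequence $0=\tau_0<\tau_1<\cdots<\tau_{m+1}=n$, and its segments are the integer intervals $(\tau_{i-1},\tau_i]$. Given a segment cost $\mathcal C$, the constrained and penalised problems are

$$Q_m=\min_{\tau_{1:m}}\sum_{i=1}^{m+1}\mathcal C\big((\tau_{i-1},\tau_i]\big),\qquad Q(\beta)=\min_m\{Q_m+(m+1)\beta\}.$$

We write $m(\beta)$ for the smallest minimiser in the second problem. It is non-increasing in $\beta$. The PELT algorithm (Killick et al., 2012) solves this problem for one penalty, and the CROPS algorithm (Haynes et al., 2014) solves it for every $\beta\in[\beta_{\min},\beta_{\max}]$.

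Haynes et al. motivate CROPS with a simulation in which the cost for a change in mean and variance is applied to data whose mean follows a random walk within each segment. The standard penalties give many false changepoints, and the penalty that gives the right number is far larger. This prompts a question that does not appear to have been asked: *what is the function $m(\beta)$ under their mis-specified model?*

One might expect an answer that depends on the variances of the noise and the drift, and on the intractable limiting constant of a random optimisation problem. Our main contribution is to show that, over a wide range of penalties,

$$m(\beta)=(1+o_P(1))\,\frac n\beta .\tag{1.1}$$

The range requires $\beta$ to be large compared with the ratio of noise variance to drift variance. Without that requirement we prove

$$\beta\,m(\beta)=\sum_{t=1}^n\Big(1-\frac{\sigma_t^2}{\hat v_t}\Big)_++o_P(n),\tag{1.2}$$

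where $\sigma_t^2$ is the noise variance at time $t$ and $\hat v_t$ is the fitted variance. Both are instances of one theorem for drift that is self-similar at large scales.

Section 2 describes the cost and reviews earlier work. Section 3 proves the general theorem. In Section 4 we deduce (1.1) and (1.2), and use them to evaluate ways of choosing the penalty. Section 5 treats other kinds of drift.

## 2 Background

### 2.1 Segment Costs

For an integer interval $I$ with $|I|$ points and sample mean $\bar y_I$, put

$$v(I)=\frac1{|I|}\sum_{i\in I}(y_i-\bar y_I)^2=\frac1{|I|^2}\sum_{i<j\in I}(y_i-y_j)^2,\qquad \mathcal C(I)=|I|\log v(I).\tag{2.1}$$

This is the mean and variance cost of Haynes et al. (2014), less a term that sums to $n$ over any segmentation. A single point has cost $-\infty$, so we fix a minimum segment length $d\ge2$. An interval is *admissible* if it has at least $d$ points, and we minimise over segmentations into admissible intervals.

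The only algebraic property of the non-negative function $v$ used in Section 3 is that, for adjacent intervals $I$ and $J$,

$$|I\cup J|\,v(I\cup J)\ge |I|\,v(I)+|J|\,v(J).\tag{2.2}$$

By concavity of the logarithm, it follows that splitting a segment never increases the un-penalised cost. It also follows that

$$v(J)\ge \frac{|I|}{|J|}\,v(I)\quad\text{whenever } I\subset J.\tag{2.3}$$

### 2.2 Spurious changepoints

It has long been known that drift is mistaken for change. Nunes et al. (1996) found that Schwarz's criterion selects spuriously many breaks in an integrated series, and Bai (1998) analysed the spurious estimate of a single break. Related findings are given by Granger and Hyung (2004) for long memory, and by Boutahar and Jouini (2007) for trends. Proposed remedies include inflating the penalty to allow for dependent noise (Lavielle and Moulines, 2000) and modelling the random walk explicitly (Romano et al., 2022). To our knowledge, this literature contains no asymptotic formula for the number of changepoints selected under stochastic drift.

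The closest mathematical work is on free-knot approximation. Creutzig et al. (2007) use Brownian scaling to show that the best approximation of Brownian motion by $k$ constant pieces has $L^2$ error of order $k^{-1/2}$. Their upper and lower constants for this error do not match. That result corresponds to the square error cost, without noise. For the cost (2.1) we can find the exact constant, but must deal with a cost that is unbounded below on short segments.

We borrow two general ideas. Combining subadditivity with scaling goes back to Beardwood et al. (1959). Recovering a count by differentiating a limiting optimal value is standard in statistical mechanics (Griffiths, 1964), where (1.2) would be called a virial identity.

## 3 The number of changepoints for a range of penalty values

### 3.1 Link between the penalty and the time scale

Suppose that the sample variance over $\ell$ points is typically of order $\ell^\kappa$, as it is for a random walk with $\kappa=1$. Equal segments of length $\ell$ then have penalised cost close to

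$$n\,(\kappa\log\ell+\text{constant})+n\beta/\ell,$$

which is smallest at $\ell=\beta/\kappa$.

This calculation is only a guide. An optimal segmentation places its changepoints to suit the data, and so gains an amount of order $n$, which is comparable with the total penalty. We will see that self-similarity makes this gain the same at every scale, so that it does not affect the count.

### 3.2 Conditions

A *variance profile with exponent* $\kappa\ge0$ is a random positive function $V(I)$ of the real intervals $I=(s,t]$, $0\le s<t$. It is continuous in $(s,t)$, satisfies (2.2), and has the following properties.

- **(V1)** For each $\lambda>0$, the process $I\mapsto V(\lambda I)$ has the same law as $\lambda^\kappa V$.
- **(V2)** For each $h>0$, translation by $h$ preserves the law of $V$ and is ergodic.
- **(V3)** $\mathbb E\log^2V((0,1])<\infty$.

The main example is the variance of a Brownian path over $I$, for which $\kappa=1$. To allow for noise we write $V_\theta=(1-\theta)V+\theta$ for $\theta\in[0,1]$.

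For each $n$ we have a random data set, with $v(I)>0$ almost surely for all admissible $I$. We also have a deterministic partition of $(0,n]$ into $r$ intervals, called *regimes*, which play the role of the true segments. Each regime has a deterministic *floor* $f\ge0$, written $f_t$ at time $t$. In our applications this is either the noise variance or zero. Some regimes, of total length $o(n)$, may be declared *exceptional*. All these objects may depend on $n$, as may the penalty range, which must satisfy

$$\beta_{\min}\to\infty,\qquad r\beta_{\max}/n\to0.\tag{3.1}$$

A *window* is an integer interval inside one regime. For a subinterval $I$ of a window $W$, let $\bar I$ be its image under the increasing affine map from $W$ to $(0,1]$. We assume the following for a fixed profile $V$.

- **(C1)** Take any sequence of windows $W_n$ of length at least $\beta_{\min}$ in non-exceptional regimes, with $n$ running through an infinite set. Along a subsequence there are constants $A_n>0$ and $\theta\in[0,1]$, and a coupling of the data with $V$, such that the floors of these windows satisfy $f/A_n\to\theta$ and, for every $\varepsilon>0$,
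$$\max_{I\subset W_n,\ |I|\ge\varepsilon|W_n|}\big|v(I)/A_n-V_\theta(\bar I)\big|\to0\quad\text{in probability}.$$
- **(C2)** There is a constant $K$ such that $\mathbb E\log_+^4\{v(W)/v(I)\}\le K|W|/|I|$ for every window $W$ and every admissible $I\subset W$.

Nothing is assumed about the sizes of the changes between regimes. Below, $C$ denotes a constant that may change from line to line, and $C_T$ is one that may also depend on $T$.

### 3.3 Theoretical Results

We first limit what can be gained from short segments whose variance happens to be small.

**Lemma 3.1.**

(1) *For each admissible window $W$ and $\varepsilon\in(0,1]$ there is a random variable $R_\varepsilon(W)$, with $\|R_\varepsilon(W)\|_2\le C\sqrt\varepsilon$, such that*
$$\sum_i\Big(\frac{|I_i|}{|W|}\log_+\frac{v(W)}{v(I_i)}\Big)^2\le R_\varepsilon(W)$$
*for all disjoint admissible intervals $I_i\subset W$ of length at most $\varepsilon|W|$.*

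(2) *For each $L>0$ there is an integrable $R$ such that $\sum_i\{|I_i|\log_+(1/V(I_i))\}^2\le R$ for all disjoint intervals $I_i\subset(0,L]$. Almost surely, $|I|\log V(I)\to0$ as $|I|\to0$, uniformly over $I\subset(0,L]$.*

*Proof.* For part (1), let $W=(a,b]$. Call $J\subset W$ a grid interval if $J=(a+i2^j,a+(i+d)2^j]$ for integers $i,j\ge0$. Given an admissible $I\subset W$, take the largest $j$ with $(d+1)2^j-1\le|I|$. Then $I$ contains a grid interval $J$ of length $d2^j\ge|I|/3$. By (2.3),

$$\frac{|I|}{|W|}\log_+\frac{v(W)}{v(I)}\le g(J):=\frac{3|J|}{|W|}\Big(\log3+\log_+\frac{v(W)}{v(J)}\Big).$$

Disjoint intervals $I$ give distinct $J$. So we may take $R_\varepsilon(W)=\sum g(J)^2$, summed over grid intervals with $|J|\le\varepsilon|W|$. By (C2), $\|g(J)^2\|_2\le C(|J|/|W|)^{3/2}$. There are at most $d|W|/|J|$ grid intervals of length $|J|$, and summing the resulting geometric series gives the bound.

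For part (2), every $I\subset(0,L]$ contains a dyadic subinterval $J$ of $(0,L]$ with $|J|\ge|I|/4$. Hence

$$|I|\log_+(1/V(I))\le g(J):=4|J|\,(\log4+|\log V(J)|).$$

By (V1)–(V3), $R=\sum_Jg(J)^2$ has mean at most $C_L\sum_j2^{-j}(1+j^2)<\infty$. In particular $g(J)\to0$ uniformly as $|J|\to0$. The positive part of $|I|\log V(I)$ also tends to zero, since $V(I)\le LV((0,L])/|I|$. ∎

Next we study the limiting problem. For $T>0$ and $x,\theta\ge0$, not both zero, let

$$\phi(T;x,\theta)=\inf_\pi\sum_{I\in\pi}\Big[\,|I|\log\{xV(I)+\theta\}+\frac1T\Big],\tag{3.2}$$

where $\pi$ ranges over finite partitions of $(0,1]$ into intervals. We allow empty intervals. They count towards the number of intervals $|\pi|$, and each contributes just $1/T$. By Lemma 3.1(2), the summand is then continuous in the endpoints of $I$.

**Lemma 3.2.** *For $T\ge2$ and $\theta\in[0,1]$ there are random variables $\Delta(T,\theta)$ with the following properties.*

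(1) *If $\pi$ comes within $2/T$ of the infimum $\phi(T;1-\theta,\theta)$, then*
$$\Big|\frac{|\pi|}T-\kappa U(\pi)\Big|\le\Delta(T,\theta),\qquad\text{where } U(\pi)=\sum_{I\in\pi}|I|\Big(1-\frac{\theta}{V_\theta(I)}\Big).$$

(2) *$\omega(T):=\sup_\theta\mathbb E\Delta(T,\theta)\to0$ as $T\to\infty$.*

*Proof.* Let $G(s,t;x,\theta)$ be the infimum of $\sum_I[\,|I|\log\{xV(I)+\theta\}+1]$ over partitions of $(s,t]$, with $G=0$ if $s=t$. We first show that there is a deterministic function $\gamma$ such that

$$\rho(T):=\sup_{x,\theta}\ \mathbb E\,\big|G(0,T;x,\theta)/T-\gamma(x,\theta)\big|\to0.\tag{3.3}$$

Multiplying $(x,\theta)$ by $c>0$ adds $\log c$ to $G(0,T)/T$. It is therefore enough to treat $x=1-\theta$, and we write $G_\theta$ in this case.

Fix $L$, and let $R$ be as in Lemma 3.1(2). Using $\min(V,1)\le V_\theta\le\max(V,1)$ and $1-g\ge-g^2/4$, we have

$$-R/4\le G_\theta(0,t)\le1+L+L\log_+V((0,L])\qquad(0\le t\le L).\tag{3.4}$$

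As a function of $\theta\in[0,1]$, $G_\theta(0,L)$ is a finite infimum of continuous concave functions. It is thus concave and upper semicontinuous, and so continuous. By (3.4) it is also continuous as a map into $L^1$.

Partitions of adjacent intervals can be joined. Conversely, as $V_\theta$ satisfies (2.2), inserting a point into a partition raises its penalised cost by at most 1. With $k=\lfloor T/L\rfloor$ this gives

$$0\le\sum_{i=1}^kG_\theta((i-1)L,iL)+G_\theta(kL,T)-G_\theta(0,T)\le k.$$

Apply the $L^1$ ergodic theorem to the sum. The convergence is uniform in $\theta$, by $L^1$ continuity and compactness of $[0,1]$. The term $G_\theta(kL,T)$ is bounded in $L^1$ by (3.4) and (V2). So, with $\gamma_L(\theta)=\mathbb EG_\theta(0,L)/L$,

$$\limsup_{T\to\infty}\ \sup_\theta\ \mathbb E\,|G_\theta(0,T)/T-\gamma_L(\theta)|\le1/L.$$

It follows that $|\gamma_L-\gamma_{L'}|\le1/L+1/L'$. Thus $\gamma_L$ converges uniformly as $L\to\infty$, and (3.3) holds.

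By (V1), $\phi(T;x,\theta)$ has the same law as $G(0,T;xT^{-\kappa},\theta)/T$. Now take $x=1-\theta$ and set

$$Z_\lambda=\phi(T/\lambda;\lambda^{-\kappa}x,\theta)-\phi(T;x,\theta).$$

By (3.3) both terms are close to the same number, $\gamma(xT^{-\kappa},\theta)$. This unknown number cancels, leaving $\mathbb E|Z_\lambda|\le\rho(T/\lambda)+\rho(T)$.

Let $\pi$ be as in part (1), and put $u(I)=xV(I)/V_\theta(I)\in[0,1]$, so that $U(\pi)=\sum|I|u(I)$. Using $\pi$ as a candidate in the first term of $Z_\lambda$ gives

$$\begin{aligned}Z_\lambda&\le\frac2T+(\lambda-1)\frac{|\pi|}T+\sum_{I\in\pi}|I|\log\{1-(1-\lambda^{-\kappa})u(I)\}\\&\le\frac2T+(\lambda-1)\frac{|\pi|}T-(1-\lambda^{-\kappa})U(\pi).\end{aligned}$$

For $\lambda=1\pm h$ with $0<h\le1/2$ we have $|1-\lambda^{-\kappa}-\kappa(\lambda-1)|\le Ch^2$. The two signs together give part (1) with

$$\Delta(T,\theta)=Ch+\big(|Z_{1+h}|+|Z_{1-h}|+2/T\big)/h.$$

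Part (2) follows on letting $h=h(T)$ tend to zero sufficiently slowly. ∎

We now transfer this to the data. Fix $T\ge2$, put $\delta=(\beta_{\max}/n)^{1/2}$, and take $n$ large enough that $\delta\le1\le\beta_{\min}$. For $\beta\in[\beta_{\min},\beta_{\max}]$ let $w=\lceil T\beta\rceil$.

Consider a window $W=(a,b]$ with $5d\le|W|\le w$ and floor $f$. A *core* of $W$ is an interval $(a',b']$ with $a<a'<a+2d$ and $b-2d<b'<b$. Call $(\beta',\pi)$ a *good pair* if $\beta'\in[\beta,(1+\delta)\beta]$ and $\pi$ is an admissible segmentation of a core whose penalised cost at $\beta'$ is within $2\beta'$ of the minimum for that core. Define

$$D(W,\beta)=\sup_{(\beta',\pi)\text{ good}}\ \frac1w\,\Big|\beta'|\pi|-\kappa\sum_{I\in\pi}|I|\Big(1-\frac f{v(I)}\Big)_+\Big|.$$

This depends on the data only through $(v(I))_{I\subset W}$.

**Lemma 3.3.**

(1) *$\|D(W,\beta)\|_2\le C_T$.*

(2) *$\mathbb ED(W,\beta)\le\omega(T)+o(1)$ as $n\to\infty$, uniformly over $\beta$ and over windows of length $w$ in non-exceptional regimes.*

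*Proof.* Let $(\beta',\pi)$ be good, with core $W'$. Compare $\pi$ with the segmentation of $W'$ that has no changepoints. Lemma 3.1(1) and the Cauchy–Schwarz inequality give

$$\beta'(|\pi|-3)\le\sum_{I\in\pi}|I|\log\frac{v(W')}{v(I)}\le w\sqrt{|\pi|\,R_1(W')}.$$

As $w\le2T\beta'$, this implies $|\pi|\le6+4T^2R_1(W')$. There are at most $4d^2$ cores, so the largest value $N^*$ of $|\pi|$ among good pairs satisfies $\|N^*\|_2\le C_T$. Since $\beta'\le w$ we have $D\le N^*+\kappa$, which proves part (1).

For part (2), choose penalties $\beta_n$ and windows $W_n$ along which $\mathbb ED$ tends to its largest limit point, and pass to the subsequence and coupling of (C1). Put

$$c_n(I)=\frac{|I|}w\log\frac{v(I)}{A_n},\qquad c(\bar I)=|\bar I|\log V_\theta(\bar I).$$

We claim that

$$\max_{I\subset W_n\text{ admissible}}|c_n(I)-c(\bar I)|\to0\quad\text{in probability}.\tag{3.5}$$

For $|I|\ge\varepsilon w$ this follows from (C1), because $V_\theta$ is positive and continuous. For $|I|<\varepsilon w$ with $\varepsilon<1/e$, (2.3) and Lemma 3.1(1) give

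$$|c_n(I)|\le\sqrt{R_\varepsilon(W_n)}+\varepsilon\log(1/\varepsilon)+\varepsilon\,|\log\{v(W_n)/A_n\}|.$$

The last logarithm is bounded in probability, and $c$ is uniformly small on short intervals by Lemma 3.1(2). Letting $\varepsilon\to0$ proves (3.5). Passing to a further subsequence, we may assume that the convergence in (3.5) and (C1) is almost sure.

Fix an outcome for which this convergence holds, and an integer $k$. Take any sequence of good pairs $(\beta_n',\pi_n)$ with $|\pi_n|\le k$. Along a subsequence, $|\pi_n|$ is constant and the rescaled endpoints converge. The limit is a partition $\pi$ of $(0,1]$, possibly with empty intervals.

Any fixed partition of $(0,1]$ into non-empty intervals can be rounded to an admissible segmentation of the core of $\pi_n$ when $n$ is large. Comparing $\pi_n$ with these segmentations, and using (3.5) and $\beta_n'/w\to1/T$, shows that $\pi$ comes within $2/T$ of $\phi(T;1-\theta,\theta)$. Moreover,

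$$\sum_{I\in\pi_n}\frac{|I|}w\Big(1-\frac f{v(I)}\Big)_+\to U(\pi),$$

since (C1) applies to the intervals with non-empty limits and the others contribute $o(1)$. By Lemma 3.2, therefore,

$$\limsup_n D(W_n,\beta_n)\,\mathbf 1\{N^*\le k\}\le\Delta(T,\theta)\quad\text{almost surely}.$$

The variables on the left are bounded by $k+\kappa$, so Fatou's lemma gives $\limsup_n\mathbb E[D\,\mathbf 1\{N^*\le k\}]\le\omega(T)$. Also $\mathbb E[D\,\mathbf 1\{N^*>k\}]\le\|D\|_2\|N^*\|_2/k\le C_T/k$. Letting $k\to\infty$ completes the proof. ∎

We can now state the general result. Given a segmentation of the whole data set, let $\hat v_t$ be the value of $v$ on the segment containing $t$. Define

$$\operatorname{Err}(\beta)=\max\Big|\,j\beta-\kappa\sum_{t\le\tau_j}\Big(1-\frac{f_t}{\hat v_t}\Big)_+\Big|,$$

where the maximum is over all segmentations that are optimal for $\beta$ and all $1\le j\le m+1$.

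**Theorem 3.4.** *Assume (3.1), (C1) and (C2), and let $\beta$ range over $[\beta_{\min},\beta_{\max}]$.*

(1) *$\sup_\beta\mathbb E\operatorname{Err}(\beta)=o(n)$. In particular, if all floors are zero, then $\beta m(\beta)/n\to\kappa$ in mean along any sequence of penalties in the range.*

(2) *If the families $(v(I))_{I\subset W}$ for disjoint windows $W$ are independent, then $\mathbb E\sup_\beta\operatorname{Err}(\beta)=o(n)$.*

*Proof.* Fix $T\ge2$, and let $\beta$, $w$ and $\delta$ be as above. Divide each regime into *cells* of length $w$ and at most one shorter cell. The number of cells is $M\le n/w+r$. By (3.1), $M\le2n/w$ for large $n$, uniformly in $\beta$. Let $\tau$ be optimal for some $\beta'\in[\beta,(1+\delta)\beta]$, and note that $M\beta'\le4n/T$.

We first refine $\tau$. In each cell $W=(a,b]$ of length at least $5d$, consider the points $a+d$ and $b-d$. If such a point is at distance at least $d$ from every point of $\tau$, add it. Otherwise select a point of $\tau$ at distance less than $d$ from it. This gives an admissible refinement $\tau'$ with at most $2M$ extra points. The two points added or selected in $W$ are the ends of a core, and $\tau'$ restricts to a segmentation $\pi_W$ of that core.

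The pair $(\beta',\pi_W)$ is good. Indeed, adding only the two ends of this core to $\tau$ raises the penalised cost by at most $2\beta'$. If $\pi_W$ could be improved by more than $2\beta'$, then $\tau$ would not be optimal. Outside the cores there are at most $5dM$ observations, and hence at most $5M$ segments of $\tau'$.

Next we show that refining changes the fitted variances very little. Let $\hat v_t'$ be those of $\tau'$, and put $u_t=\log(\hat v_t'/\hat v_t)$. Optimality of $\tau$ gives $-\sum_tu_t\le2M\beta'$, while (2.2) gives $\sum_te^{u_t}\le n$. Hence

$$\sum_t(e^{u_t}-1-u_t)\le2M\beta'.$$

For all real $u$ we have $\min(1,u^2)\le e\,(e^u-1-u)$. The function $u\mapsto(1-fe^{-u})_+$ is 1-Lipschitz and takes values in $[0,1]$. So the Cauchy–Schwarz inequality gives

$$\sum_t\Big|\Big(1-\frac{f_t}{\hat v_t}\Big)_+-\Big(1-\frac{f_t}{\hat v'_t}\Big)_+\Big|\le\sqrt{2e\,nM\beta'}\le\frac{5n}{\sqrt T}.$$

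Now fix $j$ and sum over the cores up to time $\tau_j$. A complete core contributes a discrepancy of at most $wD(W,\beta)$. At most one core is incomplete, and it contributes at most $\max(\beta'|\pi_W|,\kappa w)\le wD(W,\beta)+\kappa w$. The number of core segments ending by time $\tau_j$ differs from $j$ by at most $5M$. Therefore

$$\operatorname{Err}(\beta')\le w\sum_WD(W,\beta)+\kappa w+5M\beta'+5\kappa dM+\frac{5\kappa n}{\sqrt T},$$

where the sum is over cells of length at least $5d$. Writing $S(\beta)=(w/n)\sum_WD(W,\beta)$, we obtain

$$\sup_{\beta'\in[\beta,(1+\delta)\beta]}\frac{\operatorname{Err}(\beta')}n\le S(\beta)+\frac{20}T+\frac{5\kappa}{\sqrt T}+o(1),\tag{3.6}$$

with an $o(1)$ term that is deterministic and uniform in $\beta$.

At most $r+o(n)/w$ cells are shorter than $w$ or lie in exceptional regimes. Applying Lemma 3.3(1) to these, and Lemma 3.3(2) to the rest, gives $\mathbb ES(\beta)\le\omega(T)+o(1)$ uniformly in $\beta$. Letting $n\to\infty$ and then $T\to\infty$ proves part (1).

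For part (2), independence and Lemma 3.3(1) give $\operatorname{Var}S(\beta)\le C_T(w/n)^2M\le C_T\beta/n$. Let $\beta_i=(1+\delta)^i\beta_{\min}$ for those $i\ge0$ with $\beta_i\le\beta_{\max}$. Then $\sum_i\beta_i\le2\beta_{\max}/\delta=2\delta n$, so

$$\mathbb E\max_i|S(\beta_i)-\mathbb ES(\beta_i)|\le\Big(\sum_i\operatorname{Var}S(\beta_i)\Big)^{1/2}\le C_T\sqrt\delta\to0.$$

The intervals $[\beta_i,(1+\delta)\beta_i]$ cover the range. Apply (3.6) to each of them, and again let $n\to\infty$ and then $T\to\infty$. ∎

## 4 Application to the mis-specified model

### 4.1 Random walk drift

In the $k$th of $r$ regimes let

$$y_t=\nu_t+\sigma_kz_t,\qquad\nu_{t+1}=\nu_t+\eta_k\epsilon_t,\tag{4.1}$$

where the $z_t$ and $\epsilon_t$ are independent standard Gaussian variables, and $\nu$ starts the regime at $\mu_k$. The regimes and the constants $\mu_k$, $\sigma_k>0$ and $\eta_k\ge0$ are arbitrary, and may depend on $n$. We write $\sigma_t$ and $\eta_t$ for the values in force at time $t$.

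**Theorem 4.1.** *Consider model (4.1) with a penalty range that satisfies (3.1). The following limits hold in mean, for every choice of optimal segmentations.*

(1) *Whatever the parameters,*
$$\sup_\beta\frac1n\Big|\beta m(\beta)-\sum_{t=1}^n\Big(1-\frac{\sigma_t^2}{\hat v_t}\Big)_+\Big|\to0.$$

(2) *If also*
$$\xi_n:=\frac1n\sum_{t=1}^n\min\Big(1,\frac{\sigma_t^2}{\eta_t^2\beta_{\min}}\Big)\to0,\tag{4.2}$$
*then*
$$\sup_\beta\Big|\frac{\beta m(\beta)}n-1\Big|\to0\qquad\text{and}\qquad\sup_\beta\ \max_j\frac{|\tau_j-j\beta|}n\to0.$$

*Proof.* Let $V(I)$ be the variance over $I$ of a standard Brownian path $B$. It satisfies (V1) with $\kappa=1$, and (V2) because increments are independent. On a window, $v$ depends only on the steps and noise inside that window, so the independence needed in Theorem 3.4(2) holds.

For an admissible window $I$ with parameters $\eta$ and $\sigma$, put $a(I)=\eta^2|I|+\sigma^2$. At least $|I|^2/9$ of the pairs in (2.1) have $j-i\ge|I|/2$, so $a(I)/36\le\mathbb Ev(I)\le a(I)$.

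Now $v(I)$ is the squared norm of a Gaussian vector. For any Gaussian variable $g$, centred or not, and any $s>0$, direct integration gives $\mathbb Ee^{-sg^2}\le(1+2s\mathbb Eg^2)^{-1/2}$. Diagonalising the covariance, we get $\mathbb Ee^{-sv(I)}\le(1+2s\mathbb Ev(I))^{-1/2}$. Taking $s=1/(2x\mathbb Ev(I))$ yields $\mathbb P\{v(I)\le x\mathbb Ev(I)\}\le\sqrt{ex}$. With Markov's inequality for the upper tail, this shows that

$$\mathbb P\big\{|\log(v(I)/a(I))|>x\big\}\le Ce^{-x/C}\qquad(x>0).\tag{4.3}$$

Since $a(W)/a(I)\le|W|/|I|$, (4.3) implies (C2).

For (C1), take windows of length $w\to\infty$ and put $A_n=\eta^2w+\sigma^2$. Along a subsequence $\theta_n=\sigma^2/A_n\to\theta$. Up to an additive constant, the data in the window divided by $\sqrt{A_n}$ can be represented as

$$\sqrt{1-\theta_n}\,B(i/w)+\sqrt{\theta_n}\,z_i,\qquad i=1,\ldots,w.$$

By Kolmogorov's maximal inequality, applied conditionally on $B$, the partial sums of $z_i$, of $z_i^2-1$ and of $z_iB(i/w)$ are uniformly $o_P(w)$. Together with continuity of $B$, this proves (C1) with floor $f=\sigma^2$. The case of fixed positive $\eta$ and $\sigma$ has $\theta=0$, so (4.3) and Fatou's lemma give (V3). Part (1) now follows from Theorem 3.4(2) with $j=m+1$, as $\beta_{\max}=o(n)$.

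For part (2), set all floors to zero. Declare a regime exceptional if $\sigma^2>\sqrt{\xi_n}\,\eta^2\beta_{\min}$. For large $n$ these regimes have total length at most $n\sqrt{\xi_n}$. In the others, $\theta_n\le\sqrt{\xi_n}\to0$ for windows of length at least $\beta_{\min}$. So (C1) holds with $\theta=0$, and Theorem 3.4(2) applies again. ∎

Part (1) shows that $n/\beta$ is an asymptotic upper bound on the number of changepoints at every noise level. Part (2) shows that once drift dominates, making it stronger produces no further changepoints to first order. They are spread evenly over calm and volatile regimes alike.

### 4.2 Evaluating the Choice of Penalty

In the simulation of Haynes et al. (2014), $\eta_k=\eta>0$ is fixed and the $\sigma_k$ are drawn from a fixed distribution, independently of the positions of the changes. We now work in that setting. As in their paper, $p$ is the number of parameters charged for each change.

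**Corollary 4.2.** *Suppose that $r=o(n)$.*

(1) *If $r\log n=o(n)$, Schwarz's penalty $p\log n$ gives $(1+o_P(1))\,n/(p\log n)$ changepoints. If $r\log\log n=o(n)$, the Hannan–Quinn penalty $2p\log\log n$ gives $(1+o_P(1))\,n/(2p\log\log n)$.*

(2) *Let $\beta^*=\inf\{\beta:m(\beta)\le r-1\}$. Then $n/(r\beta^*)=O_P(1)$.*

(3) *Fix $\Lambda>1$, and let the integers $k=k_n$ satisfy $k/r\to\infty$ and $k/n\to0$. Then*
$$\max_{k\le m\le\Lambda k}\big|Q_m-Q_k+n\log(m/k)\big|=o_P(n).$$
*On a plot of $Q_m$ over this range, the point furthest below the chord joining the two ends is at $m=(1+o_P(1))\,k(\Lambda-1)/\log\Lambda$.*

*Proof.* Whenever $\beta_{\min}\to\infty$, dominated convergence gives $\mathbb E\xi_n\to0$. Condition on the regimes and their parameters, and pass to subsequences along which $\xi_n\to0$ almost surely. This shows that the limits in Theorem 4.1(2) hold in probability for every range satisfying (3.1). Part (1) is immediate.

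If part (2) failed, there would be $\varepsilon_n\to0$ such that $\mathbb P(\beta^*<\varepsilon_nn/r)$ stays bounded away from zero along a subsequence. By enlarging $\varepsilon_n$ we may assume that $\varepsilon_nn/r\to\infty$. But then $m(\varepsilon_nn/r)=(1+o_P(1))\,r/\varepsilon_n$, which exceeds $r-1$ with probability tending to one. This is a contradiction.

For part (3), use the range $[n/(2\Lambda k),2n/k]$ and put $\beta_0=n/k$. The function $Q(\beta)$ is piecewise linear with slope $m(\beta)+1$. Integrating, we find that uniformly over the range

$$Q_{m(\beta)}=Q(\beta)-\beta\{m(\beta)+1\}=Q(\beta_0)-n+n\log(\beta/\beta_0)+o_P(n).$$

Fix $\varepsilon\in(0,1/2)$. With probability tending to one, every $m\in[k,\Lambda k]$ lies between the numbers of changepoints for the penalties $(1+\varepsilon)n/m$ and $(1-\varepsilon)n/m$. Also $Q_{j+1}\le Q_j$ whenever $j+1\le n/(2d)$, because some segment can then be split. So $Q_m$ lies between the un-penalised costs for these two penalties, and letting $\varepsilon\to0$ gives the first claim.

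The distance below the chord at $m=xk$, divided by $n$, therefore converges uniformly to $\log x-(x-1)\log\Lambda/(\Lambda-1)$. This function has its unique maximum at $x=(\Lambda-1)/\log\Lambda$. ∎

Part (2) accounts for the large penalties that Haynes et al. needed. To return no more than the true number of changes, the penalty must be at least of order $n$ in their scenario with ten changes, and at least of order $\sqrt n$ in their scenario with $\sqrt n/4$ changes.

Part (3) bears on the practice of looking for an elbow in the plot of cost against $m$ (Lavielle, 2005). Well beyond the true number of changes, the bend furthest from the chord is determined by the plotting range alone. A plot from $k$ to $10k$ has it near $3.9k$, for any $k$ as in part (3).

## 5 Application to other kinds of drift

The constant 1 in (1.1) is the scaling exponent of the variance of a random walk. For other processes the output of CROPS estimates the corresponding exponent.

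**Theorem 5.1.** *Let $\beta\to\infty$ with $\beta=o(n)$. In each model below there is one regime, the parameters are fixed, and the limit holds in mean.*

(1) *Let $y_t=\eta X_t+\sigma z_t$, with $\eta>0$, $\sigma\ge0$ and independent standard Gaussian noise $z_t$. If $X$ is fractional Brownian motion with Hurst index $H\in(0,1)$, then $\beta m(\beta)/n\to2H$. If $X_t=t$, the limit is $2$.*

(2) *Let $y_t$ be a random walk with independent, identically distributed steps. If the steps have mean zero, finite variance and a bounded density, then $\beta m(\beta)/n\to1$. If they are symmetric $\alpha$-stable with $0<\alpha<2$, the limit is $2/\alpha$.*

(3) *Let $y_t=F\nu_t+\Gamma z_t\in\mathbb R^q$. Here $\nu$ is a standard Gaussian random walk in $\mathbb R^{q_0}$, the $z_t$ are independent standard Gaussian vectors independent of $\nu$, $F$ has rank $q_0$, and $\Gamma$ is invertible. Use the cost $|I|\log\det\hat\Sigma(I)$, where $\hat\Sigma(I)$ is the sample covariance matrix with divisor $|I|$, and take $d\ge q+1$. Then $\beta m(\beta)/n\to q_0$.*

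*Proof.* We apply Theorem 3.4(1) with floor zero. In each case we check (C1) with $\theta=0$, and (4.3) with $a(I)=|I|^\kappa$. As before, (4.3) then gives (C2) and (V3).

For part (1), let $V(I)$ be the variance of $X$ over $I$ and let $\kappa=2H$, with $H=1$ for the linear trend. The increments of fractional Brownian motion are Gaussian with correlations tending to zero, so they are mixing and (V2) holds. The proof of Theorem 4.1 now applies with $X$ in place of $B$ and $\eta^2|I|^{2H}$ in place of $\eta^2|I|$.

For part (2), put $\alpha=2$ in the finite variance case, and let $\kappa=2/\alpha$. Let $V$ be the variance over intervals of the limiting Brownian or stable process. The rescaled walk can be coupled to converge to this process in $L^2(0,1]$. In the first case this follows from Donsker's theorem and the Skorokhod representation, and in the second from exact self-similarity. This gives (C1).

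The maximal inequalities of Kolmogorov and Lévy give $\mathbb P\{v(I)>x^2|I|^\kappa\}\le Cx^{-\alpha}$, which is the upper tail in (4.3). For the lower tail, the density of a sum of $k$ steps is at most $Ck^{-1/\alpha}$. This follows from scaling in the stable case, and otherwise from the local limit theorem for bounded densities (Petrov, 1975, Chapter VII). Hence

$$\mathbb E|y_j-y_i|^{-1/2}\le C(j-i)^{-1/(2\alpha)}.$$

By (2.1), $9v(I)$ is at least the average of $(y_j-y_i)^2$ over pairs in $I$ with $j-i\ge|I|/2$. Jensen's inequality gives $\mathbb E\,v(I)^{-1/4}\le C|I|^{-\kappa/4}$, which completes (4.3).

For part (3), put $v(I)=\{\det\hat\Sigma(I)\}^{1/q}$. This satisfies (2.2) by Minkowski's determinant inequality, and the problem becomes that of Section 3 with penalty $\beta/q$. An invertible linear map of the data only multiplies $v$ by a constant. By the singular value decomposition of $\Gamma^{-1}F$, we may therefore assume that the coordinates are independent, with the first $q_0$ being random walks plus noise and the others pure noise.

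On a window of length $w$, divide each of the first $q_0$ coordinates by $\sqrt w$ times its step standard deviation. By the maximal inequality used for Theorem 4.1, the sample covariance matrices converge, uniformly over $|I|\ge\varepsilon w$, to a block diagonal limit. One block is the covariance matrix $\Sigma_B(\bar I)$ of a $q_0$-dimensional Brownian path over $\bar I$, and the other is the identity. A Brownian path never stays in a hyperplane over an interval, so $\Sigma_B$ is non-singular. Thus (C1) holds with $V=(\det\Sigma_B)^{1/q}$ and $\kappa=q_0/q$.

The ratio $\mathbb E\det\hat\Sigma(I)/|I|^{q_0}$ is bounded above, by Hadamard's inequality and independence of the coordinates. It is bounded away from zero, by Fatou's lemma for large $|I|$ and by positivity for each $|I|\ge q+1$. Carbery and Wright (2001, Theorem 8) show that a non-zero polynomial $P$ of degree at most $k$ in any number of independent Gaussian variables satisfies $\mathbb P(|P|\le x\mathbb E|P|)\le Ckx^{1/k}$. Applying this to $\det\hat\Sigma(I)$, with Markov's inequality for the upper tail, gives (4.3). Hence $(\beta/q)\,m(\beta)/n\to q_0/q$, as required. ∎

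## 6 Discussion

We have determined, to first order, the output of a penalty search when the mean and variance cost is applied to drifting data. The optimal cost involves a function $\gamma$ that we cannot evaluate. The number of changepoints does not, because multiplying the penalty by $\lambda$ and dividing the variance of the drift by $\lambda^\kappa$ leaves the limiting cost per observation unchanged.

This suggests a diagnostic that needs no computation beyond CROPS: plot $\beta m(\beta)/n$ against $\log\beta$. A long plateau at a positive height is what self-similar drift produces, and its height estimates the exponent. Such a plateau does not rule out true changes, since $o(n/\beta)$ changes of any size leave it unaltered.

Our results are asymptotic. We have not obtained rates of convergence or assessed the approximation by simulation. They do not cover a bounded penalty, such as Akaike's, or a number of true changes proportional to $n$. Some restriction at each end of the penalty range is unavoidable, because $\beta m(\beta)/n$ is at most $\beta/d$ and is an integer multiple of $\beta/n$. A central limit theorem for $m(\beta)$, which would turn the diagnostic into a test, remains open.

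## References

Bai, J. (1998). A note on spurious break. *Econometric Theory*, 14, 663–669.

Beardwood, J., Halton, J. H. and Hammersley, J. M. (1959). The shortest path through many points. *Proceedings of the Cambridge Philosophical Society*, 55, 299–327.

Boutahar, M. and Jouini, J. (2007). Wrong estimation of the true number of shifts in structural break models: theoretical and numerical evidence. *Economics Bulletin*, 3(3), 1–10.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 233–248.

Creutzig, J., Müller-Gronbach, T. and Ritter, K. (2007). Free-knot spline approximation of stochastic processes. *Journal of Complexity*, 23, 867–889.

Granger, C. W. J. and Hyung, N. (2004). Occasional structural breaks and long memory with an application to the S&P 500 absolute stock returns. *Journal of Empirical Finance*, 11, 399–421.

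Griffiths, R. B. (1964). A proof that the free energy of a spin system is extensive. *Journal of Mathematical Physics*, 5, 1215–1222.

Haynes, K., Eckley, I. A. and Fearnhead, P. (2014). Efficient penalty search for multiple changepoint problems. arXiv:1412.3617.

Killick, R., Fearnhead, P. and Eckley, I. A. (2012). Optimal detection of changepoints with a linear computational cost. *Journal of the American Statistical Association*, 107, 1590–1598.

Lavielle, M. (2005). Using penalized contrasts for the change-point problem. *Signal Processing*, 85, 1501–1510.

Lavielle, M. and Moulines, E. (2000). Least-squares estimation of an unknown number of shifts in a time series. *Journal of Time Series Analysis*, 21, 33–59.

Nunes, L. C., Newbold, P. and Kuan, C.-M. (1996). Spurious number of breaks. *Economics Letters*, 50, 175–178.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

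Romano, G., Rigaill, G., Runge, V. and Fearnhead, P. (2022). Detecting abrupt changes in the presence of local fluctuations and autocorrelated noise. *Journal of the American Statistical Association*, 117, 2147–2162.
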